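# Exact Conditions for the Universal Consistency of Least Squares Splines and Hierarchical B-Splines

Claude

*Autonomous unpublished manuscript*

Kohler (1999) proved that truncated least squares estimates over data-dependent spline spaces are strongly universally consistent if the dimension bound $K_n$ and the truncation level $\beta_n$ satisfy $K_n\beta_n^4\ln n/n\to0$ and $\beta_n^4/n^{1-\delta}\to0$. We replace these assumptions by conditions which are sufficient for every degree and necessary for every positive degree.

For univariate splines with data-dependent knots the exact condition is $K_n\beta_n^2\ln\beta_n/n\to0$. For hierarchical B-splines in any dimension the logarithm disappears if the initial domain has volume $O(K_n)$, however the refinement depends on the data. Strong consistency then requires in addition a series condition of iterated logarithm type. We also determine the exact conditions for arbitrary initial domains and for nonrandom knots. The counterexamples have noiseless binary responses and apply to every solution of the least squares problem.

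*AMS subject classifications:* 62G08, 62G20.

*Key words and phrases:* hierarchical B-splines; least squares estimate; leverage; necessary and sufficient conditions; universal consistency.

## 1. INTRODUCTION

Consider i.i.d. pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Let $m(x)=\mathbf E(Y\mid X=x)$, let $\mu$ be the law of $X$, and let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. We write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(\mu)$ and $L_2(\mu_n)$, and $\wedge,\vee$ for minimum and maximum.

A *rule* assigns to each sample of size $n$ a finite-dimensional linear space $\mathcal F_n$ of functions. The truncated least squares estimate $m_n$ is given by

$$\tilde m_n\in\operatorname*{argmin}_{f\in\mathcal F_n}\sum_{i=1}^n(f(X_i)-Y_i)^2,\qquad m_n=(\tilde m_n\vee(-\beta_n))\wedge\beta_n. \tag{1}$$

Rules and choices of minimizers are assumed to be measurable. We call a rule **weakly (strongly) universally consistent** if $\|m_n-m\|^2\to0$ in $L_1$ (a.s.) for every distribution with $\mathbf EY^2<\infty$ and every choice of minimizers.

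Kohler (1999, Theorems 1 and 2) studied univariate splines with data-dependent knots and hierarchical B-splines on data-dependent domains. In both cases the size of the space is bounded in terms of a nonrandom integer $K_n$, and the mesh must become fine where $\mu$ has mass. He proved strong universal consistency when $\beta_n\to\infty$ and

$$\frac{K_n\beta_n^4\ln n}{n}\to0,\qquad \frac{\beta_n^4}{n^{1-\delta}}\to0\quad\text{for some }\delta>0. \tag{2}$$

We determine, for positive degree, all sequences $(K_n,\beta_n)$ for which the conclusions of his theorems hold. Throughout we assume

$$K_n\to\infty,\qquad\beta_n\to\infty .$$

This is no restriction: the mesh conditions force the first limit, and consistency for constant $Y$ forces the second.

The table lists the conditions which are necessary and sufficient for all admissible rules of a given type to be universally consistent. Here $V_n$ is the volume of the cube containing the hierarchical mesh, and each series has to converge for every $\epsilon>0$.

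| Spaces | Weak consistency | Additional condition for strong consistency |
|---|---|---|
| data-dependent knots | $\dfrac{K_n\beta_n^2}{n}\ln\beta_n\to0$ | none |
| nonrandom knots | $\dfrac{K_n\beta_n^2}{n}\to0$ | $\sum_n e^{-\epsilon n/\beta_n^2}<\infty$ |
| hierarchical B-splines | $\dfrac{K_n\beta_n^2}{n}\ln\Big(2+\beta_n\wedge\dfrac{V_n}{K_n}\Big)\to0$ | $\sum_k\max\limits_{2^k\le n<2^{k+1}}e^{-\epsilon n/\beta_n^2}<\infty$ |

The negative results do not rely on a bad choice of minimizer in (1). We say that a rule **fails in probability** if there is a distribution with $Y=m(X)\in\{0,1\}$ under which *no* choice of minimizers gives $\|m_n-m\|\to0$ in probability. It **fails pathwise** if the same is true for almost sure convergence. Failure in probability excludes both weak and strong universal consistency.

### 1.1. Discussion of Related Work

Condition (2) comes from a two-sided uniform law of large numbers for the squared loss, an approach used by Lugosi and Zeger (1995). For fixed degree, the same condition appears in Györfi *et al.* (2002, Chapter 14), where growing degrees are also allowed. Remark 1 below improves that version as well.

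Bounds containing $\beta^2$ in place of $\beta^4$ are known under stronger assumptions. For a fixed space of dimension $K$, with $m$ and the conditional variance bounded, Theorem 11.3 of Györfi *et al.* (2002) has an estimation term of order $\beta^2K\ln n/n$. Mourtada *et al.* (2021) removed the logarithm for the minimum norm solution when $\mathbf E(Y^2\mid X)\le\beta^2$. Their bound is in expectation and concerns a space chosen before the data are seen. It does not yield almost sure convergence or cover data-dependent spaces.

Our main tool is a one-sided comparison of $\int(f^2\wedge\beta^2)\,d\mu$ with $\|f\|_n^2$. On average it costs $O(\beta^2/n)$ per polynomial piece, for every $\mu$. Its proof combines three known ideas:

- the leave-one-out use of leverages, as in Forster and Warmuth (2002) and Mourtada *et al.* (2021);
- splitting the sample into blocks to bound empirical norms from below, as in Mendelson (2021);
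- weighted union bounds over models, as in Barron *et al.* (1999) and, for dyadic partitions, Akakpo (2012).

The error in the empirical norm is treated by truncating the noise; compare van de Geer and Wegkamp (1996).

The counterexamples exploit the instability of least squares polynomials under irregular designs. This phenomenon is known; see Györfi *et al.* (2002, Chapter 10) and Binev *et al.* (2007). What is needed here is a quantitative version, for smooth splines and a single distribution, which matches the sufficient conditions. The dyadic series in the table is related to the classical criteria for sample minima of Robbins and Siegmund (1972).

### 1.2. Organization of the Paper

Sections 2 and 3 state the results for univariate and hierarchical splines. Section 4 develops the norm comparison and the building blocks of the counterexamples. Sections 5 and 6 contain the proofs of the theorems. A combinatorial lemma and the standard facts used in the proofs are in the Appendix.

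## 2. UNIVARIATE SPLINES

Let $d=1$ and fix a degree $M\in\mathbb N_0$. For knots $u_{-M}\le\dots\le u_{K+M}$ with $u_i<u_{i+M+1}$ $(-M\le i<K-1)$, let $S_{\mathbf u,M}$ be the span of the normalized B-splines $B_{-M},\dots,B_{K-1}$, regarded as functions on $\mathbb R$.

We use the following properties (de Boor, 1978). Each $B_j$ is nonnegative, vanishes outside $[u_j,u_{j+M+1})$, and is a polynomial of degree at most $M$ on every $[u_{k-1},u_k)$. The sum of the $B_j$ is at most one everywhere and equals one on $[u_0,u_K)$. On a nonempty interval $[u_{k-1},u_k)$ with $1\le k\le K$, the functions $B_{k-1-M},\dots,B_{k-1}$ span all polynomials of degree at most $M$.

For $L,\gamma>0$, the part of $[-L,L]$ on which the knots are coarse is

$$W_n(L,\gamma)=[-L,L]\setminus\bigcup_{1\le k\le K,\ u_k-u_{k-M-1}\le\gamma}[u_{k-1},u_k).$$

A knot rule $\mathcal F_n=S_{\mathbf u,M}$ is **admissible** if $K\le K_n$ and, for every distribution,

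$$\mu(W_n(L,\gamma))\to0\ \text{ a.s. for all }L,\gamma>0,\quad\text{or}\quad\mu_n(W_n(L,\gamma))\to0\ \text{ a.s. for all }L,\gamma>0. \tag{3}$$

These are the requirements on the knots in Theorem 1 of Kohler (1999). The knots may depend on the whole sample, including the responses.

**THEOREM 1.** *If*

$$\frac{K_n\beta_n^2\ln\beta_n}{n}\to0, \tag{4}$$

*then every admissible knot rule is weakly and strongly universally consistent. If $M\ge1$ and (4) is violated, then some admissible rule fails in probability. Its knots can be taken to be simple and to depend only on $X_1,\dots,X_n$.*

*Remark 1.* The positive assertion remains true for a data-dependent degree $M\le\bar M_n$, if $K_n$ in (4) is replaced by $(\bar M_n+1)(K_n+2\bar M_n+2)$. We prove it in this form.

EXAMPLE 1. For $K_n=\lceil n^a\rceil$ and $\beta_n=n^{a'}$ with $a,a'>0$, condition (2) means $a+4a'<1$, while (4) means $a+2a'<1$. Moreover, every sequence $K_n=o(n)$ satisfies (4) with $\beta_n=(n/K_n)^{1/3}$, whereas (2) requires $K_n=o(n/\ln n)$.

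The next theorem shows that the factor $\ln\beta_n$ is caused by the dependence of the knots on the data. Consider the conditions

$$\frac{K_n\beta_n^2}{n}\to0 \tag{5}$$

and

$$\sum_{n\ge1}\exp(-\epsilon n/\beta_n^2)<\infty\quad\text{for every }\epsilon>0. \tag{6}$$

**THEOREM 2.** (a) *An admissible rule with nonrandom knots is weakly universally consistent under (5), and strongly universally consistent under (5) and (6).*

(b) *Let $M\ge1$. If (5) is violated, then every rule with nonrandom knots and $K=K_n$ fails in probability. If (6) is violated, then some admissible rule with nonrandom knots fails pathwise.*

In particular, for $M\ge1$, condition (5) is necessary and sufficient for the weak universal consistency of each individual admissible nonrandom knot sequence with $K=K_n$. Equidistant knots with $-u_0=u_{K_n}=\sqrt{K_n}$ are an example.

## 3. MULTIVARIATE SPLINES: HIERARCHICAL B-SPLINES

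Fix $d\ge1$, degrees $M_1,\dots,M_d\in\mathbb N_0$, a point $z\in\mathbb R^d$ and widths $h_1,\dots,h_d>0$. Put

$$b_i=2\vee M_i,\qquad b=\prod_ib_i,\qquad r=\prod_i(M_i+1).$$

A *cell of level* $l\ge0$ is a box

$$Q=\prod_{i=1}^d\big[z_i+j_ih_ib_i^{-l},\ z_i+(j_i+1)h_ib_i^{-l}\big),\qquad\mathbf j\in\mathbb Z^d.$$

It is the disjoint union of $b$ cells of level $l+1$, its *children*.

Let $B^l_{\mathbf j}$ be the tensor product B-splines with simple knots on the grid of level $l$. Each support is a closed box made of $r$ cells. Let $Q^*$ be the union of the supports of level $l$ which contain $Q$. This is the closed box centered at $Q$ with $2M_i+1$ cells in direction $i$. Let $\hat Q$ be the closed box centered at $Q$ with three cells in each direction.

Let $L_n\to-\infty$ and $R_n\to\infty$ be nonrandom, with $L_n<R_n$, and set $V_n=(R_n-L_n)^d$. A *hierarchy* $\mathbf D$ is a sequence

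$$[L_n,R_n]^d=D_0\supseteq D_1\supseteq D_2\supseteq\cdots$$

in which $D_l$, $l\ge1$, is a finite union of supports of level $l$, and $D_l=\emptyset$ for large $l$. Define

$$S_{\mathbf D}=\operatorname{span}\{B^l_{\mathbf j}:l\ge1,\ \operatorname{supp}B^l_{\mathbf j}\subseteq D_l\},$$

$$\kappa(\mathbf D)=\sum_{l\ge1}\big|\{\mathbf j:\operatorname{supp}B^l_{\mathbf j}\subseteq D_l,\ \operatorname{supp}B^l_{\mathbf j}\not\subseteq D_{l+1}\}\big|.$$

These spaces go back to Forsey and Bartels (1988) and Kraft (1997).

A hierarchical rule $\mathcal F_n=S_{\mathbf D}$ is **admissible** if $\kappa(\mathbf D)\le K_n$ and if, for every distribution and every cell $Q$ of level $l\ge1$ with $\mu(Q)>0$,

$$Q^*\subseteq D_l\quad\text{for all large }n,\text{ a.s.} \tag{7}$$

*Remark 2.* In place of (7), Kohler (1999, Theorem 2) takes integers $C_n=o(n)$ and $p_n\to\infty$ and requires, for all cells $Q$ of level $0\le l<p_n$, that

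$$\hat Q\subseteq D_l\ \text{ and }\ \mu_n(\bar Q)\ge C_n/n\quad\Longrightarrow\quad\hat Q\subseteq D_{l+1}. \tag{8}$$

This implies (7). Indeed, let $Q_0\supseteq\dots\supseteq Q_l=Q$ be the cells of levels $0,\dots,l$ containing $Q$. Almost surely, for large $n$, we have $\mu_n(Q)\ge C_n/n$, $p_n\ge l$ and $\hat Q_0\subseteq D_0$. Since $\hat Q_{i+1}\subseteq\hat Q_i$, induction gives $\hat Q_{l-1}\subseteq D_l$. Finally $Q^*\subseteq\hat Q_{l-1}$, because $M_i\le b_i$.

The difference between hierarchies and free knots is combinatorial. Call a finite set $\mathcal T$ of cells of positive levels a *forest* if it contains the parent of each of its cells of level at least two. Its cells of level one are its *roots*. Let $\pi(\mathcal T)$ consist of those children of cells of $\mathcal T$ which are not in $\mathcal T$. This is a partition of the union of the roots into at most $b|\mathcal T|$ cells. Let $\mathcal G$ be the $r$-dimensional space of polynomials of degree at most $M_i$ in the $i$th variable.

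**LEMMA 1.** *Let $\mathcal T(\mathbf D)$ consist of the cells of level $l$ contained in $D_l$, for all $l\ge1$.*

(a) *$\mathcal T(\mathbf D)$ is a forest, and $\kappa(\mathbf D)\le|\mathcal T(\mathbf D)|\le2r\kappa(\mathbf D)$.*

(b) *Every $f\in S_{\mathbf D}$ agrees with a member of $\mathcal G$ on each cell of $\pi(\mathcal T(\mathbf D))$, and vanishes outside these cells.*

(c) *There are at most $\binom{N+t}{t}2^{bt}$ forests which have at most $t$ cells and whose roots belong to a given set of $N$ cells.*

The proof is in Appendix A. By (c), only the choice of the roots contributes more than a constant per cell to the logarithm of the number of meshes. This explains the form of (9) below.

**THEOREM 3.** (a) *If*

$$\frac{K_n\beta_n^2}{n}\ln\Big(2+\min\Big\{\beta_n,\frac{V_n}{K_n}\Big\}\Big)\to0, \tag{9}$$

*then every admissible hierarchical rule is weakly universally consistent. If also*

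$$\sum_{k\ge0}\ \max_{2^k\le n<2^{k+1}}\exp(-\epsilon n/\beta_n^2)<\infty\quad\text{for every }\epsilon>0, \tag{10}$$

*then every such rule is strongly universally consistent.*

(b) *Let $\max_iM_i\ge1$. If (9) is violated, some admissible rule fails in probability. If (10) is violated, some admissible rule fails pathwise. These rules can be chosen to depend only on $X_1,\dots,X_n$ and to satisfy (8) for suitable $C_n=o(n)$ and $p_n\to\infty$.*

*Remark 3.* Condition (2) implies (4), and (4) implies (9), (6) and (10); see Section 4.1. If $V_n=O(K_n)$, then (9) reduces to (5). Condition (10) holds if $\beta_n^2\ln\ln n/n\to0$. The converse is true when $n/\beta_n^2$ is nondecreasing, since the terms of a convergent series with nonincreasing terms are $o(1/k)$.

EXAMPLE 2. Let $K_n=\lceil\sqrt n\rceil$, $\beta_n^2=\sqrt n/\ln n$ and $V_n=O(K_n)$. Every admissible hierarchical rule is strongly universally consistent, in any dimension. With the same parameters, some univariate rule with data-dependent knots fails in probability.

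EXAMPLE 3. Let $K_n=\lceil(\ln\ln n)^{1/2}\rceil$, $\beta_n^2=n/\ln\ln n$ and $V_n=O(K_n)$. Every admissible hierarchical rule is weakly universally consistent, but for positive degree some of them fail pathwise.

## 4. PRELIMINARIES TO THE PROOFS

The letter $c$ denotes positive constants which do not depend on $n$ or on the sample. Their values may change from line to line.

### 4.1. The Growth Conditions

For any $w_n\in(0,\infty]$,

$$\frac{K_n\beta_n^2}{n}\ln(2+\beta_n\wedge w_n)\to0\iff\frac{K_n\beta_n^2}{n}\ln\Big(2+\frac n{K_n}\wedge w_n\Big)\to0. \tag{11}$$

Indeed, either side implies $y_n=n/(K_n\beta_n^2)\to\infty$. For $y_n,\beta_n\ge1$ we have

$$\ln(2+\beta_n\wedge w_n)\le\ln(2+(y_n\beta_n^2)\wedge w_n)\le\ln y_n+2\ln(2+\beta_n\wedge w_n),$$

and division by $y_n$ gives (11).

The function $t\mapsto t\ln(2+v/t)$ is increasing for every $v\ge0$. In particular $K_n\ln(2+n/K_n)\ge\ln n$. Hence (4) implies $\beta_n^2\ln n/n\to0$, and therefore (6) and (10).

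### 4.2. A One-Sided Comparison of Norms

In this subsection $\mathcal G$ may be any linear space of Borel functions of dimension $r\ge1$. Suprema over $\mathcal G$ can be restricted to a countable dense subset, so they are measurable.

**LEMMA 2.** *Let $\eta$ be a Poisson process on $\mathbb R^d$ with finite intensity measure $\nu$, and let*

$$Z=\sup_{g\in\mathcal G}\Big\{\int(g^2\wedge1)\,d\nu-8r\int g^2\,d\eta\Big\}.$$

*Then $\mathbf E\exp(Z/(32r))\le e$.*

*Proof.* For a finite counting measure $\zeta$ define, with $0/0=0$,

$$\ell(x,\zeta)=\sup_{g\in\mathcal G}\frac{g(x)^2}{g(x)^2+\int g^2\,d\zeta}.$$

For $u,v\ge0$ one has $u\wedge1\le(1+v)u/(u+v)$. Therefore

$$g(x)^2\wedge1\le\ell(x,\zeta)\Big(1+\int g^2\,d\zeta\Big)\qquad(g\in\mathcal G). \tag{12}$$

If $\zeta=\sum_i\delta_{x_i}$, then $\ell(x_i,\zeta-\delta_{x_i})$ is the $i$th diagonal entry of the orthogonal projection onto $\{(g(x_i))_i:g\in\mathcal G\}$. These entries have sum at most $r$.

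Fix $k\in\mathbb N$ and realize $\eta$ as a sum of independent Poisson processes $\eta_1,\dots,\eta_k$ with intensity $\nu/k$. Put $H_i=k^{-1}\int\ell(x,\eta_i)\,\nu(dx)$. The Mecke formula (B1) and the preceding observation give $\mathbf EH_i\le r$. Thus the independent events $\{H_i\le2r\}$ have probability at least $1/2$. By (B2), the set $J=\{i:H_i\le2r\}$ has at least $k/4$ elements, except with probability at most $e^{-k/8}$.

For $i\in J$ and all $g\in\mathcal G$, (12) gives

$$\frac1k\int(g^2\wedge1)\,d\nu\le2r\Big(1+\int g^2\,d\eta_i\Big).$$

If $|J|\ge k/4$, averaging over $i\in J$ yields $Z\le2rk$. Hence $\mathbf P(Z>2rk)\le e^{-k/8}$ for every $k$, and so $\mathbf P(Z>t)\le e^{1/8-t/(16r)}$ for $t\ge0$. Since $Z\ge0$, integration gives $\mathbf Ee^{Z/(32r)}\le1+e^{1/8}<e$. ∎

**LEMMA 3.** *Let $(\pi_\alpha)$ be a nonrandom countable family, each $\pi_\alpha$ being a finite collection of disjoint Borel sets. Let $\lambda_\alpha\ge0$ satisfy $\sum_\alpha e^{-\lambda_\alpha}\le1$, and let $s\in\mathbb N$. On an extension of the probability space there is a random variable $\xi\ge0$ with*

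$$\mathbf P(\xi>t)\le2e^{-t}\qquad(t\ge0) \tag{13}$$

*such that*

$$\int_{\bigcup\pi_\alpha}(f^2\wedge\beta^2)\,d\mu\le64r\|f\|_n^2+\frac{256r\beta^2}{n}\big(|\pi_\alpha|+\lambda_\alpha+\xi\big). \tag{14}$$

*This holds simultaneously for all $s\le n<2s$, all $\alpha$, all $\beta>0$, and all $f$ which agree with a member of $\mathcal G$ on each set of $\pi_\alpha$.*

*Proof.* By scaling we may take $\beta=1$. Let $N$ be Poisson with mean $s/4$ and independent of the data. Then $\eta=\sum_{i\le N}\delta_{X_i}$ is a Poisson process with intensity $s\mu/4$, and

$$\mathbf P(N>s)\le e^{-s}\mathbf Ee^N\le e^{-s/2}.$$

Let $Z_A$ be the variable of Lemma 2 for the restriction of $\eta$ to $A$. Variables belonging to disjoint sets are independent. Consequently

$$U=\sum_\alpha\exp\Big(\frac1{32r}\sum_{A\in\pi_\alpha}Z_A-|\pi_\alpha|-\lambda_\alpha\Big)$$

has expectation at most one. Thus $\xi=\max\{0,\ \ln U,\ (s/2)\mathbf 1_{\{N>s\}}\}$ satisfies (13).

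If $N>s$, the right-hand side of (14) exceeds one. If $N\le s$, summation over $A\in\pi_\alpha$ gives

$$\frac s4\int_{\bigcup\pi_\alpha}(f^2\wedge1)\,d\mu\le8rn\|f\|_n^2+32r(|\pi_\alpha|+\lambda_\alpha+\xi).$$

Since $4/s\le8/n$, (14) follows. ∎

**LEMMA 4.** *Suppose that a rule and a distribution with $\mathbf EY^2<\infty$ have the following properties.*

(i) *For every $\delta>0$ there are $g_n\in\mathcal F_n$, bounded by a nonrandom constant independent of $n$, such that $\limsup(\|g_n-m\|\vee\|g_n-m\|_n)\le\delta$ a.s.*

(ii) *For some nonrandom $\rho_n=o(n)$, the space $\{(f(X_i))_{i\le n}:f\in\mathcal F_n\}$ lies in one of at most $e^{\rho_n}$ subspaces of $\mathbb R^n$ of dimension at most $\rho_n$. The list of these subspaces depends only on $X_1,\dots,X_n$.*

(iii) *There are numbers $\Gamma_n\ge0$ with $\Gamma_n\beta_n^2/n\to0$ and variables $\xi_n\ge0$ satisfying (13) such that, for large $n$,*

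$$\int(f^2\wedge\beta^2)\,d\mu\le c\|f\|_n^2+c\beta^2\frac{\Gamma_n+\xi_n}{n}\qquad(f\in\mathcal F_n,\ \beta>0).$$

*Then $\mathbf E\|m_n-m\|^2\to0$. If $\beta_n^2\xi_n/n\to0$ a.s., then also $\|m_n-m\|\to0$ a.s.*

*Proof.* We use $\|\cdot\|_n$ also for $n^{-1/2}$ times the Euclidean norm on $\mathbb R^n$. Let $P_n$ be the orthogonal projection onto the space of evaluation vectors in (ii), and put $\varepsilon_i=Y_i-m(X_i)$. We first show that

$$\|P_n\varepsilon\|_n\to0\quad\text{a.s.} \tag{15}$$

Let $Y_i^L$ be $Y_i$ truncated at $\pm L$, and let $\varepsilon_i'=Y_i^L-\mathbf E(Y_i^L\mid X_i)$. Given $X_1,\dots,X_n$, these variables are independent and centered, and each lies in an interval of length $2L$. Apply (B2) to the points of the nets (B4) of all subspaces in (ii). This gives

$$\mathbf P(\|P_n\varepsilon'\|_n>t)\le(5e)^{\rho_n}\exp\big(-nt^2/(8L^2)\big),$$

which is summable for every $t>0$. By the strong law of large numbers,

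$$\limsup\|P_n(\varepsilon-\varepsilon')\|_n^2\le\mathbf E(\varepsilon_1-\varepsilon_1')^2\le\mathbf E(Y_1-Y_1^L)^2\quad\text{a.s.}$$

Letting $L\to\infty$ proves (15).

Take $g_n$ from (i). Every minimizer in (1) has evaluation vector $P_n(Y_1,\dots,Y_n)$, so

$$\|\tilde m_n-g_n\|_n\le\|m-g_n\|_n+\|P_n\varepsilon\|_n.$$

For large $n$ we have $|g_n|\le\beta_n$, and hence $|m_n-g_n|\le|\tilde m_n-g_n|\wedge2\beta_n$. Applying (iii) to $\tilde m_n-g_n\in\mathcal F_n$ gives

$$\|m_n-m\|^2\le A_n+8c\beta_n^2\frac{\Gamma_n+\xi_n}{n},$$

where

$$A_n=2\|g_n-m\|^2+2c\big(\|m-g_n\|_n+\|P_n\varepsilon\|_n\big)^2.$$

By (i) and (15), $\limsup A_n\le(2+2c)\delta^2$ a.s. The $A_n$ are bounded by a constant times $1+n^{-1}\sum_{i\le n}(m(X_i)^2+\varepsilon_i^2)$, so they are uniformly integrable. Hence also $\limsup\mathbf EA_n\le(2+2c)\delta^2$. Since $\mathbf E\xi_n\le2$ and $\delta$ is arbitrary, both assertions follow. ∎

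### 4.3. Designs Which Force Large Errors

In this subsection $M\ge1$. In the multivariate case we relabel the coordinates so that $M=M_1\ge1$. The space $\mathcal G$ is again the space of polynomials underlying the splines.

**LEMMA 5.** *Let $q,N\in\mathbb N$ and $H>0$. Every open interval contains two points $a,a'$ and sets $G_1,\dots,G_q$ of $M+1$ points each, all these points being distinct, with the following property.*

*Give $a$ the label $0$ and all other points the label $1$. Suppose that a labeled sample of size at most $N$ contains $a$ and $a'$ and lies in $\{a,a'\}\cup G_1\cup\dots\cup G_{i-1}$. Then every least squares polynomial $\varphi$ of degree at most $M$ for this sample satisfies $\max_{G_i}|\varphi|\ge H$.*

*Proof.* The assertion is invariant under affine changes of variable, so we may construct the points in $[0,\infty)$. Put $a=0$ and $a'=1$. Suppose that $G_1,\dots,G_{i-1}$ have been constructed in $(1,\infty)$, and let $t\ge1$ be the largest point so far.

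Let $(x_k,y_k)$ be a sample as described. The residuals of $\varphi$ are orthogonal to $1$ and $x$, and the labels are nondecreasing in $x$. Therefore

$$\sum_{k,l}(x_k-x_l)(\varphi(x_k)-\varphi(x_l))=\sum_{k,l}(x_k-x_l)(y_k-y_l)\ge1.$$

It follows that $\max_{[0,t]}|\varphi'|\ge(Nt)^{-2}$.

Take $G_i=\{\tau,2\tau,\dots,(M+1)\tau\}$ with $\tau>t$. Rescaling and the equivalence of norms on the polynomials of degree at most $M$ give

$$\tau\max_{[0,\tau]}|\varphi'|\le c_M\max_{G_i}|\varphi|,$$

where $c_M$ depends only on $M$. It suffices to choose $\tau\ge c_MH(Nt)^2$. ∎

We call such a labeled configuration a *trap*, and write $U_i=G_i\cup\dots\cup G_q$. A trap is placed in a knot interval or cell $Q$ by putting it on a segment in the interior of $Q$ parallel to the first axis. Its points will be atoms of $\mu$, with equal masses within each $G_i$, and $Y$ will equal the label.

A trap is *sprung at time* $n$ if $a$ and $a'$ occur among $X_1,\dots,X_n$ while some $U_i$ contains no sample point. Its *loss* is then $\beta_n^2\mu(U_i)$ for the least such $i$. Otherwise its loss is zero.

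A trap in $Q$ is *isolated at time* $n$ if:

- all sample points in $Q$ belong to the trap;
- every $f\in\mathcal F_n$ agrees on $Q$ with a member of $\mathcal G$;
- every member of $\mathcal G$ agrees on $Q$ with some $f\in\mathcal F_n$ which vanishes at all sample points outside $Q$.

**LEMMA 6.** *Let $n\le N$ and $2\le\beta_n\le H$. For every minimizer in (1), the points of an isolated trap contribute at least $1/(4M+4)$ times its loss to $\|m_n-m\|^2$.*

*Proof.* By isolation, the polynomial piece of $\tilde m_n$ on $Q$ can be changed arbitrarily without changing the other residuals. It is therefore a least squares polynomial for the observations in the trap. Suppose the trap is sprung and $U_i$ is unobserved. By Lemma 5, each $G_{i'}$ with $i'\ge i$ has a point at which $|m_n|=\beta_n$. There $|m_n-m|\ge\beta_n-1\ge\beta_n/2$, and the point has mass $\mu(G_{i'})/(M+1)$. ∎

A *stage* consists of a finite set $I$ of sample sizes, finitely many traps with prescribed masses, and a prescription saying which traps are *selected* at each time $n\in I$. We always take $N=\max I$ and $H=\max_{n\in I}\beta_n$, and we require $n\ge2$ and $\beta_n\ge2$ on $I$. The probabilities in the next lemma do not depend on the positions of the traps, as long as they are disjoint, or on the rest of $\mu$.

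**LEMMA 7.** *Let $0<\theta\le1/26$ and $0<v_n\le n$. In each of the cases below there is a $\delta>0$ for which one can find stages, with arbitrarily large $\min I$ and arbitrarily small total mass, such that at most $\theta K_n$ traps are selected at time $n$ and*

$$\mathbf P(\text{for some }n\in I\text{ the selected traps have total loss at least }\delta)\ge\delta. \tag{16}$$

(A) *Condition (5) is violated. Here $I=\{n\}$ and all traps are selected.*

(B) *Condition (5) holds, but $K_n\beta_n^2\ln(2+v_n/K_n)/n\not\to0$. Here $I=\{n\}$, the number of traps is $o(v_n)$, and the selection depends only on $X_1,\dots,X_n$.*

(C) *Condition (6) is violated. Here the selection is nonrandom.*

(D) *Condition (5) holds and (10) is violated. Here there is one trap, which is always selected.*

*Proof.* For $n\ge2$ and $0<s\le n$, an *$(n,s)$-trap* is a trap with $q=1$ and

$$\mu(\{a\})=\mu(\{a'\})=1/n,\qquad\mu(G_1)=1-e^{-s/n}.$$

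Its mass is at most $(2+s)/n$. If it is sprung at time $n$, its loss is at least $\beta_n^2s/(2n)$.

The set $G_1$ is unobserved at time $n$ with probability $e^{-s}$. Given this event, the probability that $a$ occurs among the first $\lfloor n/2\rfloor$ observations and $a'$ among the others is at least $(1-e^{-1/3})^2>1/13$.

Now take finitely many disjoint $(n_i,s_i)$-traps with $\Lambda=\sum_ie^{-s_i}\ge1$. Let $S$ count those which are sprung at their own times $n_i$. Then $\mathbf ES\ge\Lambda/13$. Since $1-p-p'\le(1-p)(1-p')$, two different traps $i,i'$ are both counted with probability at most $e^{-s_i-s_{i'}}$. Hence $\mathbf ES^2\le\Lambda+\Lambda^2\le2\Lambda^2$, and (B5) gives

$$\mathbf P(S\ge\Lambda/26)\ge1/1352. \tag{17}$$

*Case (A).* For some $\epsilon>0$ there are arbitrarily large $n$ with $K_n\beta_n^2/n\ge\epsilon$. Take

$$J=\lceil\theta\epsilon n/(2\beta_n^2)\rceil+2$$

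traps with parameters $(n,1)$. For large $n$ we have $3\le J\le\theta K_n$, so $\Lambda=J/e\ge1$. The total mass is at most $3J/n\to0$. On the event in (17) the total loss is at least $\theta\epsilon/(104e)$.

*Case (B).* Put $x_n=v_n/K_n$. Along a subsequence, $K_n\beta_n^2\ln(2+x_n)/n\ge\epsilon>0$. By (5), $x_n\to\infty$ along it. Take $J=\lceil K_n\sqrt{x_n}\rceil$ traps with parameters $(n,\frac12\ln x_n)$. Then $\Lambda\ge K_n$ and $J\le2v_n/\sqrt{x_n}$. The total mass is at most $(4+\ln x_n)/\sqrt{x_n}\to0$.

Select the first $\lfloor\theta K_n\rfloor$ sprung traps, or all sprung traps if there are fewer. On the event in (17), their total loss is at least

$$\lfloor\theta K_n\rfloor\frac{\beta_n^2\ln x_n}{4n}\ge\frac{\theta\epsilon}8$$

for large $n$ in the subsequence.

*Case (C).* Let the series in (6) diverge for $\epsilon$, and put $s_n=\epsilon n/(4\beta_n^2)$. Its terms with $s_n>\frac12\ln n$ are at most $n^{-2}$. Hence $\sum e^{-s_n}$, taken over the $n$ with $s_n\le\frac12\ln n$, diverges. Choose an arbitrarily late finite set $I$ of such $n$ with $1\le\sum_Ie^{-s_n}\le2$.

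For each $n\in I$ take one $(n,s_n)$-trap, and select it at time $n$. Since $e^{-s_n}\ge n^{-1/2}$, the total mass is at most

$$\sum_{n\in I}e^{-s_n}\frac{2+\ln n}{\sqrt n},$$

which tends to zero as $\min I\to\infty$. On the event in (17) some trap is sprung at its own time, and its loss is at least $\epsilon/8$.

*Case (D).* Let the series in (10) diverge for $\epsilon$. Choose a maximizing $n$ in each dyadic block, and keep either the even or the odd blocks. This gives times $n_i$ with $n_{i+1}\ge2n_i$ such that $s_i=\epsilon n_i/\beta_{n_i}^2$ satisfies $\sum_ie^{-s_i}=\infty$. By (5), $s_i\to\infty$, and we may assume $s_i\ge1$.

We may also assume that $\beta_{n_i}$ is strictly increasing. To see this, keep only the indices at which it attains a new strict maximum. If $i$ is kept and $i+1,\dots,i+l$ are not, then $s_{i+l}\ge2^ls_i\ge s_i+l$. The terms discarded directly after $i$ thus have sum at most $e^{-s_i}$, so the series still diverges.

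Choose an arbitrarily late run of consecutive indices, renumbered $1,\dots,q$, with

$$1/20\le\sum_{i=1}^qe^{-s_i}\le1/10.$$

Let $I=\{n_1,\dots,n_q\}$. Take one trap with $q$ groups and

$$\mu(\{a\})=\mu(\{a'\})=n_1^{-1/2},\qquad\mu(U_i)=1-\exp(-\epsilon/\beta_{n_i}^2).$$

This is possible because the last expression decreases in $i$. The total mass tends to zero as $n_1\to\infty$.

Let $E_i$ be the event that $U_i$ is unobserved at time $n_i$. Then $\mathbf P(E_i)=e^{-s_i}$. Since $U_{i+l}\subseteq U_i$,

$$\mathbf P(E_{i+l}\mid E_i)=e^{-s_{i+l}(1-n_i/n_{i+l})}\le e^{-s_{i+l}(1-2^{-l})}\le e^{1-s_{i+l}}+e^{-(s_*\vee2^l)/2},$$

where $s_*=\min_is_i$. For the last inequality, distinguish $s_{i+l}\le2^l$ from $s_{i+l}>2^l$. For a sufficiently late run, the sum of these bounds over $l\ge1$ is at most $e/10+1/5<1/2$. Decomposing according to the last event which occurs, we obtain

$$\mathbf P\Big(\bigcup_iE_i\Big)\ge\frac12\sum_i\mathbf P(E_i)\ge\frac1{40}.$$

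Both $a$ and $a'$ occur by time $n_1$, except with probability at most $2e^{-\sqrt{n_1}}\le1/80$. Thus, with probability at least $1/80$, the loss at some time $n_i$ is at least $\beta_{n_i}^2\mu(U_i)\ge\epsilon/2$. ∎

**Assembling the stages.** We shall choose stages $j=1,2,\dots$ successively from one case of Lemma 7. Their time sets satisfy $\max I_j<\min I_{j+1}$, and stage $j$ has mass at most $2^{-j}$. All traps are disjoint and avoid the origin, which receives the remaining mass and the label $0$. This defines one distribution with $Y=m(X)\in\{0,1\}$.

Suppose that a rule satisfies

$$\mathbf P(\text{at every time }n\in I_j\text{ all selected traps are isolated})\to1\qquad(j\to\infty). \tag{18}$$

By Lemma 6 and (16), for every choice of minimizers,

$$\liminf_{j\to\infty}\mathbf P\Big(\max_{n\in I_j}\|m_n-m\|^2\ge\frac{\delta}{4M+4}\Big)\ge\delta .$$

So the rule fails pathwise. In cases (A) and (B) each $I_j$ is a singleton, and the rule fails in probability. For the negative results it therefore remains to place the traps and to verify admissibility and (18).

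## 5. PROOFS OF THEOREMS 1 AND 2

### 5.1. Sufficiency

We allow a degree $M\le\bar M_n$ as in Remark 1 and put $N=(\bar M_n+1)(K_n+2\bar M_n+2)$. For fixed degree, $N$ is of order $K_n$. Under each of the growth conditions in question, $N=o(n)$. We verify the hypotheses of Lemma 4.

*Proof of (i).* The set $W_n(L,\gamma)$ is a union of at most $N$ intervals. Such unions pick out at most $\binom{n+N}N^2=e^{o(n)}$ subsets of $n$ points. By (B3) and the Borel–Cantelli lemma, $\mu_n-\mu\to0$ a.s. uniformly over these unions. Hence both alternatives in (3) hold.

Choose a bounded Lipschitz function $g$ with $\|g-m\|\le\delta$, and put $g_n=\sum_jg(u_j)B_j$. Then $|g_n|\le\|g\|_\infty$. By the support and summation properties of the B-splines, $|g_n-g|\le\gamma\operatorname{Lip}(g)$ on $[-L,L]\setminus W_n(L,\gamma)$. Therefore

$$\limsup\big(\|g_n-g\|^2\vee\|g_n-g\|_n^2\big)\le\gamma^2\operatorname{Lip}(g)^2+4\|g\|_\infty^2\,\mu(\mathbb R\setminus[-L,L])\quad\text{a.s.}$$

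Let $\gamma\to0$ and $L\to\infty$. Since $\|g-m\|_n\to\|g-m\|$ a.s., (i) follows.

*Proof of (ii).* The knots divide the ordered design points into at most $K_n+2\bar M_n+2$ consecutive groups, in at most $\binom{n+N}N=e^{o(n)}$ ways. For each division, the vectors which are polynomial of degree at most $\bar M_n$ on each group form a space of dimension at most $N$.

*Proof of (iii) for nonrandom knots and fixed degree.* Apply Lemma 3 with $s=n$ to the single partition given by the knots, with $\lambda=0$. This gives (iii) with $\Gamma_n=K_n$. Under (6), the bound (13) and the Borel–Cantelli lemma give $\beta_n^2\xi_n/n\to0$ a.s. This proves Theorem 2(a).

*Proof of (iii) for data-dependent knots.* Put $\Gamma_n=N\ln(2+n/N)$. By (11), with $N$ in place of $K_n$, we have $\Gamma_n\beta_n^2/n\to0$.

The quantiles of $\mu$ of orders $1/n,\dots,(n-1)/n$ cut $\mathbb R$ into at most $2n$ pieces. Each piece is a single point or an open interval of mass at most $1/n$. Call an interval a *grid interval* if it is a union of pieces. A collection of at most $N$ disjoint grid intervals is determined by the set of their first pieces and the set of their last pieces. So there are at most $\binom{2n+N}N^2\le e^{c\Gamma_n}$ such collections. Apply Lemma 3 to them, with equal weights, with $s=n$, and with $\mathcal G$ the space of constants.

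Every interval contains a possibly empty grid interval whose mass is smaller by at most $2/n$. Using (14) for indicator functions, we obtain

$$\mu(A)\le64\mu_n(A)+c\,\frac{\Gamma_n+\xi_n}n \tag{19}$$

simultaneously for all unions $A$ of at most $N$ intervals.

Let $f\in\mathcal F_n$ and $u>0$. Within each knot interval, $\{f^2>u\}$ consists of at most $M+1$ intervals. Thus (19) applies to $\{f^2>u\}$, and integration over $0<u<\beta^2$ gives (iii). Since (4) implies (6), we again have $\beta_n^2\xi_n/n\to0$ a.s. This proves the positive assertions of Theorem 1 and Remark 1. ∎

### 5.2. Necessity

Let $\theta=\min\{1/26,\ 1/(4M+4)\}$.

*Theorem 1 and the second assertion of Theorem 2(b).* If (4) is violated, then by (11) case (A) or case (B) of Lemma 7 applies with $v_n=n$. If (6) is violated, we use case (C). Choose the stages so late that $K_n\ge4j^2$ for all $n\ge\min I_j$.

Give the traps of stage $j$ pairwise disjoint closed subintervals of $(j+M,j+M+1)$. Divide each subinterval into $2M+1$ equal parts by $2M+2$ points, endpoints included. Place the trap in the middle part.

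For $\min I_j\le n<\min I_{j+1}$ use the knots $i/j$, $|i|\le j^2+M$. If $n\in I_j$, add the $2M+2$ division points of each selected trap. For $n<\min I_1$ use any fixed simple knots with $K=1$.

All knots are simple, and in case (C) they are nonrandom. From time $\min I_1$ on,

$$K\le2j^2+(2M+2)\theta K_n\le K_n.$$

For every sample, $W_n(L,\gamma)$ is empty once $j>L$ and $(M+1)/j\le\gamma$. So the rule is admissible.

The middle part of a selected trap is a knot interval $[u_{k-1},u_k)$ with $1\le k\le K$. The B-splines $B_{k-1-M},\dots,B_{k-1}$ span $\mathcal G$ there. They vanish outside the subinterval of that trap, which contains no other atom of $\mu$. Thus every selected trap is isolated, and (18) holds.

*The first assertion of Theorem 2(b).* Now the knots are given. Write

$$Q_k=[u_{k-1},u_k),\qquad Q_k^*=[u_{k-1-M},u_{k+M})\qquad(1\le k\le K_n).$$

Among any $M+1$ consecutive intervals $Q_k$, one is nonempty. Split the indices into blocks of length $2M+2$, and choose a nonempty interval from the first half of each complete block. This gives $\lfloor K_n/(2M+2)\rfloor$ intervals, none of which meets the set $Q_k^*$ of another. Any point lies in at most $2M+1$ of the sets $Q_k^*$.

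Use case (A), with $I_j=\{n_j\}$. When choosing stage $j$, discard those intervals whose $Q_k^*$ contains the origin or a point of an earlier stage. The number discarded is bounded independently of $n_j$. For large $n_j$ at least $\theta K_{n_j}$ intervals remain, and we place the traps in different ones. We also require stage $j$ to have mass at most $2^{-j}/n_{j-1}$, where $n_0=1$.

The probability that a point of a later stage occurs among $X_1,\dots,X_{n_j}$ is then at most $2^{-j}$. If none occurs, all traps of stage $j$ are isolated at time $n_j$. This proves (18). ∎

## 6. PROOF OF THEOREM 3

Put

$$v_n=V_n\wedge n,\qquad\Gamma_n=K_n\ln(2+v_n/K_n).$$

By (11), condition (9) is equivalent to $\Gamma_n\beta_n^2/n\to0$.

### 6.1. Sufficiency

Condition (9) implies $K_n=o(n)$. We verify the hypotheses of Lemma 4.

*Proof of (i).* Choose a continuous $g$ with compact support and $\|g-m\|\le\delta/2$. Choose points $x^l_{\mathbf j}\in\operatorname{supp}B^l_{\mathbf j}$. For a sufficiently large fixed $l\ge1$, the finite sum $\sum_{\mathbf j}g(x^l_{\mathbf j})B^l_{\mathbf j}$ is uniformly within $\delta/2$ of $g$. Delete the terms which vanish $\mu$-a.e., and call the result $\bar g$. It is bounded, and $\|\bar g-m\|\le\delta$.

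The support of each remaining B-spline lies in $Q^*$ for some cell $Q$ of level $l$ with $\mu(Q)>0$. By (7), almost surely all these supports lie in $D_l$ for large $n$. Put $g_n=\bar g$ when they do, and $g_n=0$ otherwise. The strong law of large numbers gives (i).

*Proof of (ii).* Remove from $\mathcal T(\mathbf D)$ the trees whose roots contain no design point. The remaining roots belong to a set of at most $n$ cells determined by $X_1,\dots,X_n$. Let $t=2rK_n$. By Lemma 1, there are at most $\binom{n+t}t2^{bt}=e^{o(n)}$ possible forests. For each, the piecewise polynomials on its partition, extended by zero, form a space of dimension at most $rbt=o(n)$.

*Proof of (iii).* Fix $k\ge0$. Let $\mathcal R_k$ be the set of cells of level one with $\mu(Q)>2^{-k}$. It has fewer than $2^k$ elements. List them in nondecreasing order of $\sup_{x\in Q}|x|_\infty$.

Let $\mathcal T$ be a forest with $t\ge1$ cells and with roots in $\mathcal R_k$. Let $\sigma\ge1$ be the least integer such that all its roots are among the first $2^\sigma t$ cells of the list. Put

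$$\lambda_{\mathcal T}=(b+6)\sigma t.$$

By Lemma 1(c) and (B4), the number of forests with given $\sigma$ and $t$ is at most

$$\big(e(2^\sigma+1)\big)^t2^{bt}\le2^{(b+4)\sigma t}.$$

Hence $\sum_{\mathcal T}e^{-\lambda_{\mathcal T}}\le\sum_{\sigma,t\ge1}2^{-2\sigma t}\le1$. Apply Lemma 3 to the collections $\pi(\mathcal T)$ with $s=2^k$, and denote the resulting variable by $\xi^{(k)}$.

Let $2^k\le n<2^{k+1}$, with $n$ so large that $L_n\le0\le R_n$. Remove from $\mathcal T(\mathbf D)$ the trees whose roots are not in $\mathcal R_k$. These roots have total mass at most $2rK_n2^{-k}\le4rK_n/n$.

Suppose that the remaining forest $\mathcal T$ is nonempty. It has $t\le2rK_n$ cells. Its roots lie in the cube $\{|x|_\infty\le R_n-L_n\}$. The cells of $\mathcal R_k$ inside this cube form an initial segment of the list, of length at most $cv_n$. Thus $2^\sigma\le2+2cv_n/t$, and

$$|\pi(\mathcal T)|+\lambda_{\mathcal T}\le c\,t\ln(2+v_n/t)\le c\,\Gamma_n.$$

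By Lemma 1(b) and (14), whether or not $\mathcal T$ is empty,

$$\int(f^2\wedge\beta^2)\,d\mu\le64r\|f\|_n^2+c\beta^2\frac{\Gamma_n+\xi^{(k)}}n\qquad(f\in S_{\mathbf D},\ \beta>0).$$

This is (iii), with the same variable $\xi_n=\xi^{(k)}$ throughout the dyadic block. Weak consistency follows. Moreover, by (13),

$$\mathbf P\Big(\max_{2^k\le n<2^{k+1}}\frac{\beta_n^2\xi_n}n>\epsilon\Big)\le2\max_{2^k\le n<2^{k+1}}e^{-\epsilon n/\beta_n^2}.$$

Under (10), the Borel–Cantelli lemma gives $\beta_n^2\xi_n/n\to0$ a.s. Strong consistency follows. ∎

### 6.2. Necessity

If (9) is violated, case (A) or (B) of Lemma 7 applies. Since failure in probability implies pathwise failure, the only other situation to consider is that (9) holds and (10) is violated. Then case (D) applies. Put

$$r^*=\prod_i(2M_i+1),\qquad\theta=\min\{1/26,\ 1/(4r^*b)\},\qquad h=\max_ih_i.$$

Distances refer to the maximum norm.

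*Placing the traps.* Cover $\mathbb R^d$ by boxes $Q^*$, with $Q$ of level one, which have disjoint interiors. Call them *tiles*. Before choosing stage $j$, fix a cube containing the origin and all tiles used so far. A tile is *available at time* $n$ if it lies in $[L_n,R_n]^d$ and has distance greater than $2h$ from that cube. For large $n$ at least $cV_n$ tiles are available. Each sufficiently distant tile is available for all large $n$.

Choose stage $j$ so late that

$$K_n\ge2\cdot6^db\,j^2\qquad\text{for all }n\ge\min I_j, \tag{20}$$

and that the following placement is possible.

In cases (B) and (D), put the traps in the central cells of different tiles which are available at all times in $I_j$. At time $n\in I_j$, let $D_1'$ be the union of the tiles of the selected traps. Set $l_j=1$.

In case (A), let $J$ be the number of traps and let $l_j\ge1$ be minimal with $b^{l_j-1}\ge J$. Take one available tile $F$. It splits into $b^{l_j-1}$ boxes $Q^*$ with disjoint interiors, where $Q$ has level $l_j$. Put the traps in the central cells of different boxes. At the time $n\in I_j$, let $D_1'=\dots=D_{l_j}'=F$.

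All other sets $D_l'$ are empty, including those at times outside $\bigcup_jI_j$. In every case the number of cells of level $l$ in $D_l'$, summed over $l$, is at most

$$2r^*b\theta K_n\le K_n/2. \tag{21}$$

*The rule.* For $\min I_j\le n<\min I_{j+1}$ put $C_n=\lceil n/j\rceil$ and $p_n=j$. Call a cell $Q$ *heavy* if $\mu_n(\bar Q)\ge C_n/n$. Starting from $D_0=[L_n,R_n]^d$, define

$$D_{l+1}=D_{l+1}'\cup\bigcup\{\hat Q:\ Q\text{ is heavy of level }l,\ \hat Q\subseteq D_l\}\qquad(0\le l<p_n), \tag{22}$$

and $D_{l+1}=D'_{l+1}$ for $l\ge p_n$. For $n<\min I_1$ take $C_n=n+1$, $p_n=1$ and $D_1=\emptyset$.

The sets $D_l$ are nested. Each box used in $D_l$ has at least $M_i+1$ cells of level $l$ in direction $i$, so it is a union of supports of that level. Thus $\mathbf D$ is a hierarchy. It satisfies (8) for every sample, and $C_n/n\to0$, $p_n\to\infty$.

There are at most $2^dj$ heavy cells on each level, and each $\hat Q$ consists of $3^db$ cells of the next level. By Lemma 1(a), (20) and (21),

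$$\kappa(\mathbf D)\le|\mathcal T(\mathbf D)|\le K_n/2+6^db\,j^2\le K_n.$$

By Remark 2 the rule is admissible.

*Isolation.* Let $A_j$ be the set of all points of stage $j$. By (B5),

$$\mathbf P\big(\sup_n\mu_n(A_j)\ge1/j\big)\le j2^{-j}.$$

Suppose that this event does not occur, and let $n\in I_j$. Then the closure of every heavy cell $Q$ contains an atom of $\mu$ outside $A_j$. Such an atom has distance greater than $2h$ from all tiles of stage $j$, while $\hat Q$ lies within distance $2h$ of it. Hence no box $\hat Q$ in (22) meets these tiles. Since $D'_{l_j+1}$ is empty, $D_{l_j+1}$ does not meet them either.

Let $Q$ now be the cell of a selected trap. The generators of $S_{\mathbf D}$ of level greater than $l_j$ vanish on $Q$, and the others are polynomials there. Moreover $Q^*\subseteq D_{l_j}$. So the B-splines of level $l_j$ whose supports contain $Q$ belong to $S_{\mathbf D}$. They span $\mathcal G$ on $Q$ and vanish outside $Q^*$, which contains no atoms except those of the trap. The trap is therefore isolated. This proves (18), and with it Theorem 3(b). ∎

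## APPENDIX

### A. Proof of Lemma 1

(a) For $l\ge1$, the set $D_l$ is a union of closed cells of level $l$. If a cell of level $l+1$ lies in $D_{l+1}\subseteq D_l$, then the interior of its parent meets $D_l$, so the parent lies in $D_l$. Thus $\mathcal T=\mathcal T(\mathbf D)$ is a forest. A support of level $l$ is determined by its lowest corner cell, which gives $\kappa(\mathbf D)\le|\mathcal T|$.

Call a cell of $\mathcal T$ *full* if all its children belong to $\mathcal T$. Let $Q\in\mathcal T$ have level $l$ and not be full. It lies in a support of level $l$ contained in $D_l$. This support is not contained in $D_{l+1}$, since $Q$ is not, and so it is counted by $\kappa(\mathbf D)$. Each support contains $r$ cells of its level. Hence at most $r\kappa(\mathbf D)$ cells of $\mathcal T$ are not full.

Full cells have $b\ge2$ children in $\mathcal T$, so their number is at most the number of leaves. Leaves are not full. Therefore $|\mathcal T|\le2r\kappa(\mathbf D)$.

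(b) A generator of $S_{\mathbf D}$ of level $l$ vanishes outside the cells of level $l$ in $\mathcal T$, and hence outside the roots. Let $A\in\pi(\mathcal T)$. Generators of lower level than $A$ are polynomials on $A$. All other generators vanish on $A$, because neither $A$ nor any of its descendants belongs to $\mathcal T$.

(c) There are at most $\binom{N+t}t$ choices for the set of roots. Given the roots, visit the cells of the forest in breadth-first order, and record with $b$ bits per cell which children are present. This string, padded with zeros to length $bt$, determines the forest. ∎

### B. Standard Results Used in the Proofs

**(B1)** Restrictions of a Poisson process to disjoint sets are independent Poisson processes. A sum of independent Poisson processes is a Poisson process whose intensity is the sum of the intensities. If $\eta$ has finite intensity $\nu$ and $\psi\ge0$ is measurable, then the Mecke formula states that

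$$\mathbf E\int\psi(x,\eta-\delta_x)\,\eta(dx)=\mathbf E\int\psi(x,\eta)\,\nu(dx).$$

See Last and Penrose (2018, Chapters 3–5).

**(B2)** (Hoeffding, 1963.) If $Z_1,\dots,Z_n$ are independent and $Z_i$ takes values in an interval of length $d_i$, then for $t>0$

$$\mathbf P\Big(\sum_i(Z_i-\mathbf EZ_i)\ge t\Big)\le\exp\Big(-2t^2\Big/\sum_id_i^2\Big).$$

**(B3)** (Vapnik–Chervonenkis inequality; Devroye *et al.*, 1996, Theorem 12.5.) If a class $\mathcal A$ of Borel sets picks out at most $\Delta$ subsets of any $n$ points, then

$$\mathbf P\Big(\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|>t\Big)\le8\Delta e^{-nt^2/32}.$$

**(B4)** A subspace of $\mathbb R^n$ of dimension $k\ge1$ contains a net of at most $5^k$ unit vectors $v$ such that the projection of any $x$ onto the subspace has Euclidean norm at most $2\max_v\langle v,x\rangle$. For integers $N\ge0$ and $t\ge1$,

$$\sum_{i\le t}\binom Ni\le\binom{N+t}t\le\big(e(1+N/t)\big)^t.$$

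**(B5)** For $S\ge0$ with $0<\mathbf ES^2<\infty$, the Paley–Zygmund inequality gives

$$\mathbf P(S\ge\mathbf ES/2)\ge\frac{(\mathbf ES)^2}{4\mathbf ES^2}.$$

For a Borel set $A$ and $t>0$, the maximal inequality for the reverse martingale $\mu_n(A)$ gives $\mathbf P(\sup_n\mu_n(A)\ge t)\le\mu(A)/t$.

## REFERENCES

1. N. Akakpo, Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection, *Math. Methods Statist.* **21** (2012), 1–28.
2. A. Barron, L. Birgé, and P. Massart, Risk bounds for model selection via penalization, *Probab. Theory Related Fields* **113** (1999), 301–413.
3. P. Binev, A. Cohen, W. Dahmen, and R. DeVore, Universal algorithms for learning theory. Part II: Piecewise polynomial functions, *Constr. Approx.* **26** (2007), 127–152.
4. C. de Boor, "A Practical Guide to Splines," Springer, New York, 1978.
5. L. Devroye, L. Györfi, and G. Lugosi, "A Probabilistic Theory of Pattern Recognition," Springer, New York, 1996.
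6. D. Forsey and R. Bartels, Hierarchical B-spline refinement, *Computer Graphics* **22** (1988), 205–212.
7. J. Forster and M. K. Warmuth, Relative expected instantaneous loss bounds, *J. Comput. System Sci.* **64** (2002), 76–102.
8. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, "A Distribution-Free Theory of Nonparametric Regression," Springer, New York, 2002.
9. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
10. M. Kohler, Universally consistent regression function estimation using hierarchial B-splines, *J. Multivariate Anal.* **68** (1999), 138–164.
11. R. Kraft, Adaptive and linearly independent multilevel B-splines, *in* "Surface Fitting and Multiresolution Methods," Vanderbilt Univ. Press, Nashville, TN, 1997.
12. G. Last and M. Penrose, "Lectures on the Poisson Process," Cambridge Univ. Press, Cambridge, 2018.
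13. G. Lugosi and K. Zeger, Nonparametric estimation via empirical risk minimization, *IEEE Trans. Inform. Theory* **41** (1995), 677–687.
14. S. Mendelson, Extending the scope of the small-ball method, *Studia Math.* **256** (2021), 147–167.
15. J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919 (2021).
16. H. Robbins and D. Siegmund, On the law of the iterated logarithm for maxima and minima, *in* "Proc. Sixth Berkeley Symp. Math. Statist. Probab.," Vol. 3, pp. 51–70, Univ. of California Press, Berkeley, 1972.
17. S. van de Geer and M. Wegkamp, Consistency for the least squares estimator in nonparametric regression, *Ann. Statist.* **24** (1996), 2513–2523.
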